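# Classifying the assumptions that identify average treatment effects with instrumental variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable identifies the average treatment effect (ATE) only with the help of a further assumption. Wang and Tchetgen Tchetgen showed that, for a binary treatment, it suffices to restrict how the unmeasured confounder acts on either the treatment or the outcome. We determine what can be achieved by arbitrary restrictions on both mechanisms. For a binary treatment their either–or structure is forced: two restrictions identify a mean potential outcome only if one of them does so alone, and the worst-case widths of their bounds can at best multiply. For discrete data and any number of treatments we give necessary and sufficient conditions, covering every list of linear no-interaction assumptions. With three treatments the two restrictions can cooperate, and we find all the ways in which they do: the ATE has exactly 22 isolated identification strategies and one one-parameter family. With four treatments, identification formulas can be arbitrarily long. With five, the classification contains that of irreducible pairs of matrices up to simultaneous similarity.

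## 1 Introduction

Instrumental variables (IVs) are used when the treatment and the outcome share unmeasured causes. A valid IV by itself only bounds the ATE (Balke and Pearl, 1997), so point identification requires something more. The usual additions are of two kinds (Hernán and Robins, 2006; Levis et al., 2024). Some concern how treatment is chosen, such as monotonicity, which identifies the effect among compliers (Imbens and Angrist, 1994). Others concern how the outcome responds, such as effect homogeneity or rank similarity (Chernozhukov and Hansen, 2005).

Wang and Tchetgen Tchetgen (2018) found one assumption of each kind under which the Wald ratio equals the ATE. Either the confounder does not modify the effect of the instrument on the treatment, or it does not modify the effect of the treatment on the outcome. Later work weakened this to a covariance condition (Cui and Tchetgen Tchetgen, 2021) and extended it to general instruments and treatments (Dong et al., 2025; Chen et al., 2025; Chen and Cui, 2026). These results give sufficient conditions. They leave open which other assumptions would work, and whether two insufficient assumptions, one on each mechanism, can be sufficient together.

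The closest results on necessity leave the outcome unrestricted. Heckman and Pinto (2018) derive identification from the matrix of treatment response types. Navjeevan et al. (2023) and Goff (2024) give necessary and sufficient conditions, and Goff enumerates the identifying selection models for small supports. We know of no earlier classification in which both mechanisms are restricted.

In this paper we allow any restriction on each mechanism and leave the dependence between the two arbitrary. The answer depends sharply on the number of treatments.

- With two treatments, restrictions never cooperate to identify a mean potential outcome. This follows from a sharp product inequality, valid for continuous instruments and outcomes (Theorem 1).
- With any number of treatments, a linear system decides identification, also when the assumptions involve unknown constants (Theorems 2 and 3).
- With three treatments, restrictions can cooperate, and Table 1 lists every way in which they can (Theorem 4).
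- With four or more treatments, no table of formulas of bounded length is complete (Theorem 5).

The method is to represent each restriction by a vector space with one subspace per treatment arm. The algebra of such systems is classical (Dedekind, 1900; Gabriel, 1972; Gelfand and Ponomarev, 1972). The pairing of conditions in Table 1 is an instance of elementary duality for modules (Herzog, 1993).

Section 2 sets up the problem. Sections 3 and 4 treat binary and general treatments, and Section 5 gives the classification. Section 6 discusses its scope. Proofs are in the Appendix.

## 2 Framework and notation

Let $Z$ be an instrument, $D\in\{0,\dots,t-1\}$ a treatment with $t\ge2$, $Y$ an outcome and $U$ the unmeasured confounders. We work within a stratum of the measured covariates and suppress them. In the labelling of Wang and Tchetgen Tchetgen (2018), we assume consistency and:

- A1′. $Y(z,d)=Y(d)$ for all $z,d$.
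- A2. $Z\perp\!\!\!\perp U$.
- A4. $Y(d)\perp\!\!\!\perp (Z,D)\mid U$ for all $d$.

We do not impose relevance in advance. The target is
$$\Delta=\sum_d a_dE[Y(d)],\qquad a\ne0.$$
The ATE is the case $\Delta=E[Y(1)-Y(0)]$.

The *treatment mechanism* $p$ is the law of $(Z,D)$ given $U$. By A2, its $Z$-margin is a fixed law $\nu$. The *outcome mechanism* $q=(q_0,\dots,q_{t-1})$ lists the laws of the $Y(d)$ given $U$. Write $m_d(q)$ for the mean of $q_d$, and put $\tau=\sum_da_dm_d$. If $\mu$ is the population law of $(p,q)$, then
$$P(Z\in G,\,D=d,\,Y\in H)=\int p(G\times\{d\})\,q_d(H)\,d\mu,\qquad \Delta=\int\tau(q)\,d\mu. \tag{1}$$
Conversely, every $\mu$ arises from an IV model: take $U=(p,q)$ and draw $(Z,D)$ and the $Y(d)$ independently given $U$. Sets of mechanisms carry the $\sigma$-fields generated by evaluation at events.

A *restriction* is a nonempty set $\mathcal A$ of treatment mechanisms or $\mathcal B$ of outcome mechanisms. We write $*$ for the set of all mechanisms of either kind. The model $(\mathcal A,\mathcal B)$ consists of all laws $\mu$ on $\mathcal A\times\mathcal B$. It *identifies* $\Delta$ if any two such laws with the same observed law have the same $\Delta$.

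For binary $Z$ and $D$, let $\delta_p=p(D=1\mid Z=1)-p(D=1\mid Z=0)$. The two assumptions of Wang and Tchetgen Tchetgen are:

- A5.a. $\mathcal A=\{p:\delta_p=\delta\}$ for some $\delta\neq0$.
- A5.b. $\mathcal B=\{q:m_1-m_0=\kappa\}$ for some $\kappa$.

Monotonicity, logistic or probit choice, constant risk or odds ratios, and shape constraints on the dose–response curve can be written in the same way.

Because of constants such as $\delta$ and $\kappa$, an assumption usually specifies a class $\mathfrak A$ or $\mathfrak B$ of restrictions, one of which holds. Call $(\mathfrak A,\mathfrak B)$ *valid* if every $(\mathcal A,\mathcal B)\in\mathfrak A\times\mathfrak B$ identifies $\Delta$. Validity is necessary for identification, and sufficient when the constants are themselves identified. An *identification strategy* is a valid pair in which neither class can be enlarged. Strategies are thus the weakest valid pairs of assumptions.

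## 3 Identification with a binary treatment

Let $\omega_d(\mathcal A,\mathcal B)$ be the supremum of the difference in $E[Y(d)]$ between two laws in the model that have the same observed law. This is the worst-case width of the sharp bounds. Define $\omega(\mathcal A,\mathcal B)$ likewise for the ATE.

**Theorem 1.** Let $t=2$, let $Z$ be arbitrary, and let $0\le Y\le1$. For all restrictions $\mathcal A,\mathcal B$ and $d=0,1$,
$$\min\{\omega_d(\mathcal A,\mathcal B),\ \omega(\mathcal A,\mathcal B)\}\ \ge\ \omega_d(\mathcal A,*)\;\omega_d(*,\mathcal B). \tag{2}$$
Consequently:

(i) $(\mathcal A,\mathcal B)$ identifies $E[Y(d)]$ if and only if $(\mathcal A,*)$ or $(*,\mathcal B)$ does.

(ii) $(\mathcal A,\mathcal B)$ identifies the ATE if and only if it identifies both means.

For unrestricted outcomes, (ii) corresponds to Proposition 1 of Goff (2024). When identification fails, mixing two indistinguishable laws with any third law shows that it fails on a dense set of observed laws. Requiring the instrument to be relevant therefore does not restore it.

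Inequality (2) is attained by approximate versions of A5.a and A5.b. Take
$$\mathcal A=\{p:|\delta_p/\delta-1|\le\epsilon\},\qquad \mathcal B=\{q:|m_1-m_0-\kappa|\le\eta\},$$
with $0<\delta\le1/2$, $0<\epsilon<1$ and $|\kappa|+\eta\le1/2$. Appendix A shows that
$$\omega(\mathcal A,\mathcal B)=\omega_1(\mathcal A,*)\,\omega_1(*,\mathcal B)=2\epsilon\eta .$$
Thus the product form of the Wald bias found by Wang and Tchetgen Tchetgen is the most that two separate assumptions can deliver.

## 4 Identification with a general treatment

From now on $Z$ and $Y$ have finite supports, and that of $Y$ has at least two points. A class of restrictions may mix different supports.

### 4.1 Arbitrary restrictions

Define spaces of functions on $\mathcal A$ and on $\mathcal B$ by
$$T_d=\{p\mapsto E_p[w(Z)1(D=d)]\},\qquad O_d=\Big\{q\mapsto\int b\,dq_d\Big\},$$
where $w$ and $b$ range over all functions. Thus $T_d$ contains the signed reweightings of the population obtainable by weighting arm $d$ by the instrument. Likewise, $O_d$ contains the features of the outcome mechanism that are visible in arm $d$. Put $T=\sum_dT_d$ and $O=\sum_dO_d$. We write $f\otimes g$ for the function $f(p)g(q)$.

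An *identification formula of length* $\rho$ is an identity
$$\Delta=E\Big[\sum_{j=1}^{\rho}w_j(Z,D)\,b_j(D,Y)\Big]$$
that holds throughout the model.

**Theorem 2.** The following are equivalent:

(a) $(\mathcal A,\mathcal B)$ identifies $\Delta$.

(b) There is an identification formula.

(c) $1\otimes\tau\in\sum_dT_d\otimes O_d$.

If they fail, $\Delta$ is unidentified at every law in the relative interior of the set of observed laws of the model.

This is linear duality of the kind used by Navjeevan et al. (2023) and Goff (2024). The classification problem is to separate (c) into a condition on $\mathcal A$ and a condition on $\mathcal B$. As a first step, call a basis of $T$ *adapted* if each $T_d$ is spanned by part of it, and similarly for $O$.

**Proposition 1.** If $(\mathcal A,\mathcal B)$ identifies $\Delta$, then for every set $S$ of arms,
$$1\in\sum_{d\in S}T_d\qquad\text{or}\qquad\tau\in\sum_{d\notin S}O_d. \tag{3}$$
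The converse holds if $T$ or $O$ has an adapted basis.

Two subspaces always have an adapted basis. Hence, for $t=2$, $E[Y(d)]$ is identified exactly when the restrictions supply a function $w$ or a function $b$ with
$$E[w(Z)1(D=d)\mid U]=1\qquad\text{or}\qquad E[Y(d)\mid U]=E[b\{Y(1-d)\}\mid U]. \tag{4}$$
These resemble the bridge equations of proximal inference (Miao et al., 2018). Assumption A5.a supplies $w(z)=\pm(2z-1)/\{\nu(z)\delta\}$, and A5.b supplies $b(y)=y\pm\kappa$. Choosing one alternative in (4) for each $d$ gives four routes to the ATE, and there are no others.

For example, suppose that $\operatorname{logit}P(D=1\mid Z=z,U)=\alpha_z+h(U)$, and that a binary outcome has a constant odds ratio, different from one, given $U$. Let $h$ and $m_0$ range over intervals. The ATE is then not identified, even if the $\alpha_z$ and the odds ratio are known. Indeed, every element of $T_1$ is a rational function of $e^{h}$ that vanishes at zero, and $m_1$ is not affine in $m_0$.

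Condition (3) is also exact for $K$ binary treatments $D_k$ with instruments $Z_k$, if the pairs $(Z_k,D_k)$ are independent given $U$ and separately restricted. In that case the products of the $K$ adapted bases form an adapted basis.

### 4.2 No-interaction assumptions with unknown constants

A *no-interaction assumption* states that a given linear function of $p$, or of $q$, does not vary with $U$. Its value is unknown. Fix any list of such assumptions, and let $\bar p$ be the observed law of $(Z,D)$.

Let $\mathcal P$ consist of the arrays $\dot p(z,d)$ with $\sum_d\dot p(z,d)=0$ on which all listed functions of $p$ vanish. Let $\mathcal Q$ consist of the arrays $\dot q_d(y)$ with $\sum_y\dot q_d(y)=0$ on which all listed functions of $q$ vanish. These are the directions in which $U$ may still move the mechanisms.

**Theorem 3.** Suppose that the listed assumptions hold, and that the true $p(z,d)$ and $q_d(y)$ are bounded away from zero.

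(i) $\Delta$ is identified at the observed law if and only if some function $c$ satisfies
$$\sum_zc(z,d,y)\,\bar p(z,d)=a_dy\quad\text{for all }d,y, \tag{5}$$
$$\sum_{z,d,y}c(z,d,y)\,\dot p(z,d)\,\dot q_d(y)=0\quad\text{for all }\dot p\in\mathcal P,\ \dot q\in\mathcal Q. \tag{6}$$
In that case $\Delta=E[c(Z,D,Y)]$.

(ii) Suppose that the outcome assumptions say only that $\sum_d\ell_dm_d$ is constant for each $\ell$ in a subspace $L\subseteq\mathbb R^t$. Then $\Delta$ is identified if and only if some $w(z,d)$ satisfies
$$\Big(\sum_zw(z,d)\bar p(z,d)\Big)_d=a,\qquad\Big(\sum_zw(z,d)\dot p(z,d)\Big)_d\in L\quad\text{for all }\dot p\in\mathcal P.$$
In that case $\Delta=E[w(Z,D)Y]$.

(iii) If $s$ of the $a_d$ are nonzero, every identifying list has at least $\min(s,t-1)$ members.

Theorem 1 of Wang and Tchetgen Tchetgen corresponds to part (ii) with $t=2$ and $w=(2z-1)/\{\nu(z)\delta_{\bar p}\}$. Under A5.a the second vector in (ii) is zero. Under A5.b it lies in $L=\operatorname{span}\{(-1,1)\}$.

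The bound in (iii) is attained by assuming that the effect of a change in $Z$ on $P(D=d\mid Z,U)$ is constant for each arm involved, provided these effects are nonzero. When $s=t$, the last such assumption follows from the others.

## 5 Classification of identification strategies

### 5.1 Three treatments

For $\lambda\notin\{0,1\}$, define
$$T[\lambda]=\{f_1+\lambda f_2:\ f_d\in T_d,\ f_0+f_1+f_2=0\},$$
and define $O[\lambda]$ in the same way. An *entry* of Table 1 is obtained from a row by choosing a labelling $\{i,j,k\}=\{0,1,2\}$ and possibly taking the mirror image. The mirror image applies the left expression to the $O_d$ and the right expression to the $T_d$.

**Table 1.** Identification with three treatments.

| Row | $1$ belongs to | $\tau$ belongs to | Entries |
|---|---|---|---|
| 1 | $T_0\cap T_1\cap T_2$ | $O_0+O_1+O_2$ | 2 |
| 2 | $T_i\cap T_j$ | $O_i+O_j$ | 6 |
| 3 | $(T_i\cap T_j)+(T_i\cap T_k)$ | $(O_i+O_j)\cap(O_i+O_k)$ | 6 |
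| 4 | $\sum_{i<j}(T_i\cap T_j)$ | $\bigcap_{i<j}(O_i+O_j)$ | 2 |
| 5 | $T_i\cap(T_j+T_k)$ | $O_i+(O_j\cap O_k)$ | 6 |
| 6 | $T_i$ | $O_i$ | 3 |
| 7 | $\{T_i\cap(T_j+T_k)\}+(T_j\cap T_k)$ | $\{O_i\cap(O_j+O_k)\}+(O_j\cap O_k)$ | 3 |
| 8 | $T[\lambda]$ | $O[\lambda]$ | one per $\lambda$ |

**Theorem 4.** Let $t=3$.

(i) $(\mathcal A,\mathcal B)$ identifies $\Delta$ if and only if it satisfies both conditions of some entry. There is then a formula of length at most two.

(ii) The identification strategies are exactly the entries whose outcome space is always contained in $\sum_{d:a_d\ne0}O_d$. A single mean has six strategies. The ATE has 22 together with the family in row 8. A target involving all three arms has 28 together with that family.

The 28 treatment spaces in rows 1–7 are the elements of Dedekind's free modular lattice on three generators.

The rows have concrete readings. Row 1 contains the analogue of A5.a, and its mirror image contains that of A5.b. Row 5 applies when treatments $j$ and $k$ have the same effect and the instrument acts additively on the choice of $i$.

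For row 3, suppose that one change in the instrument moves people only between $i$ and $j$, and another only between $i$ and $k$. Both effects may depend on $U$, provided some linear combination of them is a nonzero constant. The target must then be recoverable from either pair of arms.

Row 8 rests on an identity. If $\sum f_d=0$ and $\sum g_d=0$, then
$$(f_1+\lambda f_2)\otimes(g_1+\lambda g_2)=\lambda f_0\otimes g_0+(1-\lambda)f_1\otimes g_1+\lambda(\lambda-1)f_2\otimes g_2. \tag{7}$$
For an example, let the arms be doses $0,1,\lambda$. Let the mean response be linear in dose, with intercept and slope depending on $U$. Suppose that a binary instrument shifts the mean dose by a constant $\delta\ne0$. Take $f_d$ to be its effect on the probability of arm $d$, divided by $\delta$, and take
$$(g_0,g_1,g_2)=\Big(\frac{m_0}{\lambda},\ \frac{m_1}{1-\lambda},\ \frac{m_2}{\lambda(\lambda-1)}\Big).$$
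Then (7) says that the Wald ratio equals the ATE. This is the correlated random coefficient argument of Wooldridge (1997) and Heckman and Vytlacil (1998). Theorem 4 shows that its general form is the only continuous family of strategies.

### 5.2 Four or more treatments

**Theorem 5.** Let $\Delta$ be the ATE.

(i) If $t\ge4$, then for every $n$ some $(\mathcal A,\mathcal B)$ identifies $\Delta$ but admits no formula of length less than $n$.

(ii) If $t\ge5$, one can attach restrictions $\mathcal A_M$ and $\mathcal B_M$ to each pair $M=(M_1,M_2)$ of real square matrices of equal size, with the following property. The model $(\mathcal A_M,\mathcal B_N)$ identifies $\Delta$ if and only if
$$XM_1=N_1X,\qquad XM_2=N_2X$$
has no solution $X\ne0$. In particular, if each pair is irreducible, identification fails exactly when $M$ and $N$ are simultaneously similar.

A pair is irreducible if its matrices share no proper nonzero invariant subspace. By (ii), any classification of restrictions by their identifying power must distinguish all such pairs up to similarity. Classifying pairs of matrices is the standard example of a wild problem (Drozd, 1980). Each individual model can still be decided by Theorem 2 or 3.

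## 6 Discussion

For a binary treatment, the analyst must justify one of the two equations in (4) for each arm. An assumption on the other mechanism may help to learn unknown constants or to narrow bounds, but it cannot replace that equation. With more treatments, partial knowledge of each mechanism can suffice. Every identification formula is a population mean, so with known weights it is estimated at the root-$n$ rate by a sample average.

The results have three limits.

1. They concern separate restrictions on the two mechanisms. Assumptions that link the mechanisms, such as a Roy model or a covariance condition imposed directly, fall outside them.
2. For assumptions with unknown parameters, the strategies give necessary conditions. Theorem 3 settles sufficiency for linear no-interaction assumptions, but other parameters need their own identification argument.
3. We have not enumerated the strategies for four treatments. The indecomposable systems of four subspaces are known (Gelfand and Ponomarev, 1972), so this case, which includes $2\times2$ factorial designs, may admit an explicit infinite list.

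## Appendix

### A. Proof of Theorem 1

By symmetry take $d=1$, and assume that the right side of (2) is positive. Write $\|\cdot\|$ for the total variation norm.

Let $\mu,\mu'$ be laws on $\mathcal A\times*$ with the same observed law, whose values of $E[Y(1)]$ differ by $\alpha>0$. Let $u$ be the $p$-margin of the signed measure $\{m_1(q)-1/2\}\,d(\mu-\mu')$. Then
$$\|u\|\le1,\qquad u(\mathcal A)=\alpha,\qquad\int p(G\times\{1\})\,du=0\quad\text{for all }G.$$
The last integral is the difference between the two values of the observed quantity $E[(Y-1/2)1(Z\in G,D=1)]$.

Let $\pi,\pi'$ be laws on $*\times\mathcal B$ with the same observed law, whose values of $E[Y(1)]$ differ by $\beta>0$. Let $v$ be the $q$-margin of $p(D=0)\,d(\pi-\pi')$. Then
$$\|v\|\le2,\qquad\int q_0(H)\,dv=0\quad\text{for all }H,\qquad\int m_1\,dv=\beta.$$
The second property holds because $P(D=0,Y\in H)$ is observed, and the third because $E[DY]$ is observed. In particular, $v(\mathcal B)=0$.

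The product $\sigma=u\times v$ is a signed measure on $\mathcal A\times\mathcal B$ with total mass zero and $\|\sigma\|\le2$. It contributes nothing to the observed probabilities in (1): the factor $u$ gives zero in arm 1, and the factor $v$ gives zero in arm 0. Moreover,
$$\int m_0\,d\sigma=0,\qquad\int m_1\,d\sigma=\alpha\beta.$$
Normalize its positive and negative parts, each of which has mass $\|\sigma\|/2\in(0,1]$. This gives two laws in $(\mathcal A,\mathcal B)$ with the same observed law and the same $E[Y(0)]$, whose values of $E[Y(1)]$ differ by at least $\alpha\beta$. Taking suprema proves (2).

The "only if" parts of (i) and (ii) follow from (2). The "if" parts are immediate. ∎

*Sharpness.* Take $\mathcal A,\mathcal B$ as in Section 3. Let $p^\pm$ treat nobody when $Z=0$ and treat with probability $\delta(1\pm\epsilon)$ when $Z=1$. Give them population shares $(1\mp\epsilon)/2$. Put $Y(0)=0$, and let $Y(1)$ equal 1 for one type and 0 for the other. The two choices give the same observed law, so $\omega_1(\mathcal A,*)\ge\epsilon$.

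Next, treat nobody, fix $q_0$ with mean $1/2$, and take $m_1=1/2+\kappa\pm\eta$. This gives $\omega_1(*,\mathcal B)\ge2\eta$.

Finally, let $\delta^Y=E[\delta_p\tau]$ and $\delta^D=E[\delta_p]$ be the observed contrasts in $Y$ and $D$ between the instrument levels. Then
$$\Big|\kappa+\frac{\delta^Y-\kappa\delta^D}{\delta}-\Delta\Big|=\big|E[(\delta_p/\delta-1)(\tau-\kappa)]\big|\le\epsilon\eta.$$
Hence $\omega(\mathcal A,\mathcal B)\le2\epsilon\eta$, and (2) forces the stated equalities.

### B. Proofs of Theorem 2 and Proposition 1

By (1), a formula holds for all $\mu$ exactly when it holds for all point masses. So a formula of length $\rho$ amounts to a representation $1\otimes\tau=\sum_d\gamma_d$, with each $\gamma_d\in T_d\otimes O_d$ of rank at most $\rho$. Thus (b) and (c) are equivalent, and they imply (a).

Suppose that (c) fails. The dual of the finite-dimensional function space $T\otimes O$ is spanned by point evaluations. Hence some finitely supported signed measure on $\mathcal A\times\mathcal B$ annihilates $\sum_dT_d\otimes O_d$ but not $1\otimes\tau$. Its total mass is zero, because that sum contains the constants. Its normalized positive and negative parts have a common observed law $P_0$ and different values of $\Delta$, so (a) fails.

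Any relative interior law equals $\epsilon P_0+(1-\epsilon)P_1$ for some $\epsilon>0$ and some observed law $P_1$ of the model. Mixing accordingly proves the last claim of Theorem 2. ∎

If (3) fails for $S$, choose a functional $u$ vanishing on $\sum_{d\in S}T_d$ with $u(1)\ne0$. Choose $v$ vanishing on $\sum_{d\notin S}O_d$ with $v(\tau)\ne0$. Then $u\otimes v$ annihilates every $T_d\otimes O_d$ but not $1\otimes\tau$, so (c) fails.

Conversely, assume (3) and expand $1=\sum_rc_rf_r$ in an adapted basis of $T$. Let $S_r=\{d:f_r\in T_d\}$. If $c_r\ne0$, then $1\notin\sum_{d\notin S_r}T_d$, so (3) gives $\tau\in\sum_{d\in S_r}O_d$. Hence $f_r\otimes\tau\in\sum_dT_d\otimes O_d$, and summing gives (c). The argument for an adapted basis of $O$ is symmetric. ∎

### C. Proof of Theorem 3

(i) Let $\bar q=E[q]$. Under the assumptions, $p-\bar p\in\mathcal P$ and $q-\bar q\in\mathcal Q$. If $c$ solves (5) and (6), then under every law in the model with margin $\bar p$,
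$$E[c(Z,D,Y)]=\sum c\,\bar p\,\bar q+E\sum c\,(p-\bar p)(q-\bar q)=\Delta.$$

If there is no solution, some linear combination of the equations has zero left side and nonzero right side. That is, there are numbers $k_d(y)$ and finitely many $\dot p^r\in\mathcal P$, $\dot q^r\in\mathcal Q$ with
$$\bar p(z,d)k_d(y)+\sum_r\dot p^r(z,d)\dot q^r_d(y)=0\ \text{ for all }z,d,y,\qquad\sum_{d,y}a_d\,y\,k_d(y)\ne0. \tag{8}$$
Summing the first equation over $y$ gives $\sum_yk_d(y)=0$.

Append to $U$ independent symmetric signs $\xi_r$, independent of the original confounder, and set
$$p'=p+\epsilon\sum_r\xi_r\dot p^r,\qquad q'=q+\epsilon^2k+\epsilon\sum_r\xi_r\dot q^r.$$
For small $\epsilon$ these are mechanisms, and every listed function is still constant. By (8), the observed probabilities $E[p'(z,d)q'_d(y)]$ are unchanged, while $\Delta$ changes.

(ii) Given $w$, the function $c=w(z,d)y$ solves (5). It solves (6) because the vector $(\sum_yy\,\dot q_d(y))_d$ is orthogonal to $L$ for each $\dot q\in\mathcal Q$.

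Conversely, given $c$, fix outcome values $y\ne y'$ and put
$$w(z,d)=\frac{c(z,d,y)-c(z,d,y')}{y-y'}.$$
Equation (5) gives the first condition. For $x\perp L$, the array $\dot q_d=x_d(1_y-1_{y'})/(y-y')$ belongs to $\mathcal Q$. Substituting it in (6) gives the second.

(iii) Regard the left side of (6) as a bilinear form on the larger direction spaces defined by the empty list. It vanishes on $\mathcal P\times\mathcal Q$, so its rank is at most $\operatorname{codim}\mathcal P+\operatorname{codim}\mathcal Q$. This is at most the number of assumptions.

Taking $\dot q$ equal to $(1_y-1_{y'})/(y-y')$ in arm $d$ and zero elsewhere gives the functional $\dot p\mapsto\sum_zw(z,d)\dot p(z,d)$, with $w$ as above. By (5), $w(\cdot,d)\ne0$ whenever $a_d\ne0$. Any $t-1$ columns of an unrestricted $\dot p$ can be chosen freely. Hence the rank is at least $\min(s,t-1)$. ∎

### D. Subspace systems and their realization

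A *system* is a finite-dimensional real vector space $V$ with subspaces $V_0,\dots,V_{t-1}$ that span it. For vectors $h\in V$ and $g\in W$ in two systems, write $h\bowtie g$ if $h\otimes g\in\sum_dV_d\otimes W_d$. A *morphism* is a linear map sending each $d$th subspace into the $d$th subspace. Two facts follow directly from the definitions.

- In direct sums of systems, $h\bowtie g$ holds if and only if it holds for every component of $h$ and every component of $g$.
- Morphisms preserve $\bowtie$ and membership in the spaces of Table 1. They do not increase the ranks in a representation $h\otimes g=\sum_d\gamma_d$.

**Lemma 1.** Every $(V,h)$ can be assigned a restriction $\mathcal A$, and every $(W,g)$ with $g\in\sum_{a_d\ne0}W_d$ a restriction $\mathcal B$, so that the following hold.

(a) $(\mathcal A,\mathcal B)$ identifies $\Delta$ if and only if $h\bowtie g$.

(b) There are morphisms $T\to V$ and $O\to W$ with $1\mapsto h$ and $\tau\mapsto g$.

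(c) For $t=3$, $1$ satisfies the same conditions of Table 1 as $h$, and $\tau$ the same as $g$.

*Proof.* Let $v^1,\dots,v^n$ affinely span the set $\{(v_d)_d:v_d\in V_d,\ \sum v_d=h\}$. Put $V'_d=\operatorname{span}_lv^l_d$.

Choose projections $\pi_d:V_d\to V'_d$. If $v_d\in V_d$ and $\sum v_d=0$, then $(v_d)$ is a difference of two points of that affine set, so each $v_d\in V'_d$. Therefore $\sum v_d\mapsto\sum\pi_dv_d$ is a well-defined morphism from $V$ to $V'=\sum V'_d$, and it fixes $h$.

Let $Z$ be uniform on pairs $(l,s)$, where $l\le n$ and $s$ is an arm. For $\xi$ near zero in the dual space $V^*$, set
$$p_\xi\{D=d\mid Z=(l,s)\}=\frac{1+1(s=d)}{t+1}\{1-\xi(h)\}+\xi(v_d^l).$$
These probabilities are positive and sum to one. Let $\mathcal A=\{p_\xi\}$. Regard vectors of $V$ as linear functions of $\xi$, and put $e=1-h$. Then $T_d=\mathbb Re\oplus V'_d$ and $1=e+h$.

Write $g=\sum a_dg_d$ with $g_d\in W_d$. Let $Y\in\{1,\dots,r\}$ with $r\ge\dim W+2$. Choose injective linear maps $J_d:W_d^*\to\mathbb R^r$ such that $J_d\zeta$ has sum zero and first moment $\zeta(g_d)$. This is possible because the vectors with zero sum and zero first moment form a space of dimension $r-2$.

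For $\zeta$ near zero in $W^*$, let $q_d$ be the uniform law plus $J_d(\zeta|_{W_d})$. Let $\mathcal B$ consist of these mechanisms. Then $O_d=\mathbb R1\oplus W_d$, and $\tau$ equals $g$ plus a constant.

Discarding $e$ and the constants gives (b). Since $e$ lies in every $T_d$ and the constants lie in every $O_d$, these summands affect neither $\bowtie$ nor the conditions of Table 1. The morphisms between $V$ and $V'$, together with Theorem 2, now give (a) and (c). ∎

### E. Proof of Theorem 4

*Step 1: every entry gives a formula of length at most two.* In rows 1–4, write $1$ as a sum of terms from the displayed intersections. For each term, split $\tau$ over the arms of that intersection. Each arm is used at most twice.

In row 5, write $1=h_j+h_k$ and $\tau=g_i+g'$, where $g'\in O_j\cap O_k$ and subscripts indicate arms. Since $1\in T_i$, a suitable representation is
$$1\otimes\tau=1\otimes g_i+h_j\otimes g'+h_k\otimes g'.$$

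In row 7, write $1=h_i+h'$ with $h_i=h_j+h_k$ and $h'\in T_j\cap T_k$. Decompose $\tau$ likewise. Then
$$1\otimes\tau=h_i\otimes g_i+\{(h_j+h')\otimes g'+h'\otimes g_j\}+\{h_k\otimes g'+h'\otimes g_k\}.$$

Row 6 is immediate. Row 8 is (7), which is checked by substituting $f_0=-f_1-f_2$ and $g_0=-g_1-g_2$. Mirror images are symmetric.

*Step 2: types.* We use the three-subspace theorem (Gabriel, 1972; see Etingof et al., 2011, Chapter 6). It states that every system with $t=3$ is a direct sum of systems of two kinds:

- the line $\Lambda_S$, for a nonempty set $S$ of arms, whose $d$th subspace is the whole line if $d\in S$ and zero otherwise;
- the plane $\Pi$, whose subspaces are three distinct lines $\langle e_d\rangle$ with $e_0+e_1+e_2=0$.

Fix such a decomposition. The *type* of a vector $h$ is the triple $(I,J,F)$ defined as follows.

- $I$ is the set of $d$ for which $h$ has a nonzero component in some $\Lambda_{\{d\}}$.
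- $J$ is the set of $d$ for which $h$ has a nonzero component in some $\Lambda_{\{d\}^c}$.
- $F\subseteq\Pi$ is spanned by the components of $h$ in the copies of $\Pi$, together with the $e_d$ for $d\in I$.

Order types by componentwise inclusion.

A nonzero vector of $\Lambda_S$ is related by $\bowtie$ to $g$ exactly when $g\in\sum_{d\in S}W_d$. For two copies of $\Pi$, the three tensors $e_d\otimes e_d$ span the symmetric tensors, so $x\bowtie x'$ exactly when $\det(x,x')=0$. Checking components, vectors of types $(I,J,F)$ and $(I',J',F')$ are related exactly when
$$I\cap J'=\emptyset,\qquad J\cap I'=\emptyset,\qquad\det(F,F')=0. \tag{9}$$
Equivalently, the second type is at most the *dual* $(J^c,I^c,F^\perp)$ of the first. Here $\perp$ refers to the determinant, so each line is its own orthogonal space.

The spaces in Table 1 respect direct sums. Evaluating them on each $\Lambda_S$ and on $\Pi$ shows that a vector belongs to a left-column space exactly when its type is at most the one below, where $\Omega=\{0,1,2\}$.

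| Row | Type | Row | Type |
|---|---|---|---|
| 1 | $(\emptyset,\emptyset,0)$ | 5 | $(\emptyset,\{j,k\},\langle e_i\rangle)$ |
| 2 | $(\emptyset,\{k\},0)$ | 6 | $(\{i\},\{j,k\},\langle e_i\rangle)$ |
| 3 | $(\emptyset,\{j,k\},0)$ | 7 | $(\emptyset,\Omega,\langle e_i\rangle)$ |
| 4 | $(\emptyset,\Omega,0)$ | 8 | $(\emptyset,\Omega,\langle e_1+\lambda e_2\rangle)$ |

In each row, the right-column space corresponds in the same way to the dual type.

*Step 3: completeness.* Let $(\mathfrak A,\mathfrak B)$ be valid. Join the types of $1$ over $\mathfrak A$ by taking unions and spans, obtaining $(I,J,F)$. Join those of $\tau$ over $\mathfrak B$ to obtain $(I',J',F')$. Relation (9) survives these joins.

Every $\tau$ lies in $\sum_{a_d\ne0}O_d$, whose type is dual to that of $\bigcap_{a_d\ne0}T_d$. We may therefore also join the latter type into $(I,J,F)$ while keeping (9). Throughout, $d\in I$ implies $e_d\in F$, and likewise for $I'$ and $F'$.

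If $F=0$, then $I=\emptyset$, and one of rows 1–4 applies according to $J$. If $F'=0$, a mirror image applies. Otherwise (9) forces $F=F'$ to be a line. If this line is none of the $\langle e_d\rangle$, then $I=I'=\emptyset$ and row 8 applies. If it is $\langle e_i\rangle$, then $I,I'\subseteq\{i\}$, and there are three cases.

- If both sets are empty, row 7 applies.
- If only $I'$ is nonempty, then $i\notin J$ and row 5 applies. If only $I$ is nonempty, its mirror image applies.
- If both are nonempty, then $i\notin J\cup J'$ and row 6 applies.

Thus a single entry contains $(\mathfrak A,\mathfrak B)$. Its treatment type is at least that of $\bigcap_{a_d\ne0}T_d$, so by duality its outcome space is always contained in $\sum_{a_d\ne0}O_d$. Taking one-element classes and using Step 1 proves (i).

*Step 4: maximality.* Take an entry with this containment property. Direct sums of the $\Lambda_S$ and $\Pi$ supply vectors having exactly its two types. Lemma 1 realizes them by restrictions that satisfy the entry.

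Any valid enlargement of the entry lies in some entry, by Step 3. Because it contains these two restrictions, that entry has both types at least as large. Duality reverses order, so the entries coincide. Hence these entries are distinct strategies, and by Step 3 there are no others.

For the ATE, the containment excludes the six entries with $2\in I'$, leaving 22 and row 8. For $E[Y(0)]$, it requires $(I',J',F')\le(\{0\},\{1,2\},\langle e_0\rangle)$. This leaves four entries with $F'=0$ and two with $F'=\langle e_0\rangle$. ∎

### F. Proof of Theorem 5

For $n\times n$ matrices $M_1,\dots,M_s$ with $s\le t-3$, let $V(M)=\mathbb R^n\oplus\mathbb R^n$, with subspaces
$$V_0=\{(x,0)\},\quad V_1=\{(0,x)\},\quad V_2=\{(x,x)\},\quad V_{2+l}=\{(x,M_lx)\}.$$
Any remaining subspaces are zero. For $n'\times n'$ matrices $N_l$, let $W=V(N_1^\top,\dots,N_s^\top)$.

View $V\otimes W$ as the space of $2\times2$ block matrices. Arms 0 and 1 supply arbitrary diagonal blocks. Arm 2 supplies a common matrix $\Gamma_0$ in both off-diagonal blocks. Arm $2+l$ supplies $\Gamma_lN_l$ above the diagonal and $M_l\Gamma_l$ below it, through a tensor with the same rank as $\Gamma_l$. Eliminating $\Gamma_0$ shows that $(x,0)\bowtie(0,y)$ if and only if
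$$\sum_{l=1}^s(\Gamma_lN_l-M_l\Gamma_l)=xy^\top \tag{10}$$
has a solution. Since $(0,y)\in W_1$, Lemma 1 applies.

(i) Take $s=1$, $M_1=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ and $N_1=\operatorname{diag}(\beta_1,\dots,\beta_n)$, with all $2n$ numbers distinct. Let $x$ and $y$ be vectors of ones. The unique solution of (10) is the Cauchy matrix $\{1/(\beta_j-\alpha_i)\}_{ij}$, which has rank $n$.

By Lemma 1(a), the corresponding restrictions identify $\Delta$. By Lemma 1(b), a formula of length $\rho$ would give a solution of rank at most $\rho$. Hence $\rho\ge n$.

(ii) Take $s=2$. Obtain $\mathcal A_M$ from the direct sum of $n$ copies of $V(M)$, with the components $(x,0)$ of $h$ running through a basis. Obtain $\mathcal B_N$ from $n'$ copies of $W$, with the components $(0,y)$ of $g$ running through a basis.

Then $\Delta$ is identified exactly when the left side of (10) maps onto all $n\times n'$ matrices. This fails exactly when some $X\ne0$ satisfies
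$$0=\operatorname{tr}\Big\{X\sum_l(\Gamma_lN_l-M_l\Gamma_l)\Big\}=\sum_l\operatorname{tr}\{(N_lX-XM_l)\Gamma_l\}$$
for all $\Gamma_1,\Gamma_2$, that is, $XM_l=N_lX$ for $l=1,2$. The kernel of such an $X$ is invariant under $M$, and its range is invariant under $N$. For irreducible pairs, $X$ is therefore invertible. ∎
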